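# FAST RATES FOR EQUALIZED ODDS: OPTIMAL GENERALIZATION GUARANTEES FOR ADDITIVE LENDING MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fairness measured in training is useful to a lender only if it carries over to new applicants. The existing guarantee for the Fairness-aware Additive Network has a square-root rate and concerns average scores only. We strengthen it to cover both the training penalty and the threshold-averaged equalized-odds dispersion of the decisions. Take $m$ applications per group–label cell, $M_1$ main effects of total slope $K_1$, and $M_2$ interactions of total slope $K_2$. Each population quantity is then at most twice its training value plus a remainder of order $(1+K_1\sqrt{M_1})/m+K_2\sqrt{\log(eM_2)/m}$. For two groups, a matching lower bound shows that no audit can resolve a smaller dispersion. For arbitrary convex symmetric score classes, we determine the best resolution within a power of $\log\log m$.

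## 1 INTRODUCTION

Mortgage applicants are approved or denied, and fair-lending review concerns those decisions. Training usually works with a smooth substitute. The Fairness-aware Additive Network (FAN) of Anonymous (2027) penalizes the cross-group variance $\mathcal P$ of average predicted denial probabilities within each outcome class. The main theorem of that paper (its Proposition 3) states that, with probability $1-\delta$,

$$\sup_\theta|\mathcal P(\theta)-\widehat{\mathcal P}(\theta)|=O\left(\frac{B\sqrt{\log M}+K_1+K_2+\sqrt{\log(G/\delta)}}{\sqrt{p_{\min}\,n}}\right).\tag{1}$$

Here $B$ bounds the total amplitude of the $M$ components, and $K_1,K_2$ bound the total slopes of the main effects and interactions. There are $G$ groups, and $p_{\min}$ is the smallest cell mass.

This guarantee has two limitations. It does not improve for nearly fair models, which are the ones training aims to produce. It also says nothing about decisions. If one group always receives probability $1/2$ and another receives $1/4$ or $3/4$ equally often, then $\mathcal P=0$, although denial rates differ by $1/2$ at every cutoff in $(1/4,3/4]$. Anonymous (2027) measures such gaps by a dispersion $\mathcal D\ge\mathcal P$, but studies its generalization only empirically. How small a dispersion can training data certify?

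We make three contributions. First, we prove one guarantee for both $\mathcal P$ and $\mathcal D$, with no amplitude bound. Main effects contribute $K_1\sqrt{M_1}/m$ to its remainder, with no logarithmic factor. The full model also has a $1/m$ rate when its interaction subnetworks have a fixed size.

Second, we show that the remainder is optimal for $\mathcal D$ jointly in $m,K_1,K_2,M_1,M_2$, among all auditing procedures. In particular, one unrestricted Lipschitz interaction changes the attainable rate from $1/m$ to $1/\sqrt m$.

Third, we identify the complexity measure behind these rates. For a convex symmetric score class, it is the largest product of a margin and the number of points shattered at that margin, up to a factor $(\log\log m)^3$.

We also correct (1): with unrestricted Lipschitz interactions, its term $K_2$ needs a factor $\sqrt{\log n}$.

## 2 RELATED WORK

Generalization bounds for fair classification typically have square-root rates. They use the complexity of the thresholded classifiers (Woodworth et al., 2017; Agarwal et al., 2018) or a PAC-Bayesian divergence (Bastian et al., 2026). Thresholded Lipschitz scores have infinite VC dimension, so distribution-free bounds of the first kind are vacuous here. Rademacher bounds for additive models (Matsushima, 2018) cover Lipschitz functions of the score. Fairness across thresholds has been measured by Wasserstein and energy distances (Jiang et al., 2019; Rychener et al., 2022). For two groups, $\mathcal D$ is a multiple of the sum of two energy distances.

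The closest mathematical work estimates distribution functions uniformly over a class. Koltchinskii & Panchenko (2002) use the Lévy distance. Boedihardjo (2024) and Bartl & Mendelson (2026) use the Wasserstein distance, which dominates the squared error studied here but is generally of order $m^{-1/2}$ even for one model. Bartl & Mendelson (2023) bound the squared Kolmogorov distance by Talagrand's $\gamma_1$ functional divided by $m$, up to logarithms. They assume bounded densities and subexponential increments, whereas FAN scores may have atoms. We know of no earlier result giving the rates below.

Our proofs draw on unbalanced Haar expansions (Girardi & Sweldens, 1997), chaining with code lengths (Audibert & Bousquet, 2007), Maurey's random approximation (Pisier, 1981), and the Fourier argument of Bobkov & Ledoux (2021). The use of square summability across scales is inspired by Talagrand's (2021) treatment of matchings, and one lower-bound construction follows Kashin (1977). The main new step is to expand each rate curve along its own quantiles and to chain together the terms of similar width.

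## 3 FAIRNESS IN ADDITIVE MODELS

### 3.1 ARCHITECTURE

Features are scaled to $[0,1]^{M_1}$. A set $\mathcal I$ of $M_2\ge1$ candidate pairs is fixed before the data are seen. Absorbing the gates into the shape functions, we consider all scores

$$s_\theta(x)=\beta_0+\sum_i f_i(x_i)+\sum_{(i,j)\in\mathcal I}f_{ij}(x_i,x_j),\qquad \sum_i\mathrm{Lip}(f_i)\le K_1,\quad\sum_{\mathcal I}\mathrm{Lip}(f_{ij})\le K_2,\tag{2}$$

with $\beta_0\in\mathbb R$. In the notation of Anonymous (2027), $K_1=\Lambda_1L_1$ and $K_2=\Lambda_2L_2$. That paper also bounds the sum of the components' sup norms by $B=\Lambda_1B_1+\Lambda_2B_2$. We use this extra condition only in Proposition 4.

### 3.2 FAIRNESS MEASURES

Let $\sigma$ be the logistic function, $h_\theta=\sigma\circ s_\theta$, and $w=\sigma'$. For group $g$ and label $y\in\{0,1\}$, define the rate curve and the mean prediction

$$R_{g,y}(\tau)=\Pr(s_\theta(X)\ge\tau\mid A=g,Y=y),\qquad\mu_{g,y}=\int w\,R_{g,y}\,d\tau=\mathbb E[h_\theta(X)\mid A=g,Y=y].$$

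With $\mathrm{Var}_g$ the uniform variance over groups, the penalty and the dispersion are

$$\mathcal P(\theta)=\sum_y\mathrm{Var}_g(\mu_{g,y}),\qquad\mathcal D(\theta)=\sum_y\int w(\tau)\,\mathrm{Var}_g\big(R_{g,y}(\tau)\big)\,d\tau.$$

Hats denote empirical versions computed from an i.i.d. sample. All probabilities are conditional on the cell counts $n_{g,y}\ge1$.

### 3.3 AUDITS

Take two groups and $m$ observations in each cell. An *audit* is any rule that maps the data to a set of accepted models. For $\mathcal Q\in\{\mathcal P,\mathcal D\}$, it has *resolution* $r$ if the following holds under every distribution with probability at least $3/4$: it accepts all models with $\mathcal Q=0$ and none with $\mathcal Q>r$. Let $r^*_{\mathcal Q}(m)$ be the infimum of attainable resolutions.

## 4 GENERALIZATION GUARANTEES

Throughout, $C$ and $c$ are positive absolute constants, and $\asymp$ denotes equality up to such constants. Put

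$$\Phi(m)=\frac{K_1\sqrt{M_1}}{m}+K_2\sqrt{\frac{\log(eM_2)}{m}}.$$

**Proposition 1** (Main result). *For every distribution, with probability at least $1-\delta$, all scores (2) and both $\mathcal Q\in\{\mathcal P,\mathcal D\}$ satisfy*

$$\Big(\sqrt{\mathcal Q(\theta)}-\sqrt{\widehat{\mathcal Q}(\theta)}\Big)^2\le r:=\frac CG\sum_{g,y}\left[\Phi(n_{g,y})+\frac{\log(e/\delta)}{n_{g,y}}\right].\tag{3}$$

*If the normalized interactions $(f_{ij}-f_{ij}(\frac12,\frac12))/\mathrm{Lip}(f_{ij})$ are restricted to a fixed class of pseudo-dimension at most $V\ge1$, the second term of $\Phi(m)$ may be replaced by $K_2\sqrt{M_2V}\log(eM_2V)/m$.*

**Proposition 2** (Optimality). *Let $m\ge\max\{8,M_1,M_2\}$ and $\max\{K_1,K_2\}\ge1$. Suppose $\mathcal I$ contains at least $\sqrt{M_2}/2$ disjoint pairs, as it does when all pairs are candidates. Then*

$$r^*_{\mathcal D}(m)\asymp\min\{1,\Phi(m)\}.$$

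*If $K_2=0$ and $K_1\ge\sqrt{M_1}$, the same formula holds for $r^*_{\mathcal P}(m)$.*

A class $\mathcal S$ shatters $x_1,\dots,x_d$ at margin $\gamma$ if there are levels $a_\ell$ such that every $\xi\in\{\pm1\}^d$ admits an $s\in\mathcal S$ with $\xi_\ell(s(x_\ell)-a_\ell)\ge\gamma$ for all $\ell$. Let $\mathrm{fat}_\gamma(\mathcal S)$ be the largest such $d$, and set

$$\mathsf F_m=\sup_{0<\gamma\le1}\gamma\min\{m,\mathrm{fat}_\gamma(\mathcal S)\}.$$

**Proposition 3** (General score classes). *Replace (2) by any convex class $\mathcal S=-\mathcal S$. If $m\ge16$ and $\mathsf F_m\ge2$, then*

$$c\,\frac{\mathsf F_m}{m}\le r^*_{\mathcal D}(m)\le C\,\frac{\mathsf F_m(\log\log m)^3}{m}.$$

*The upper bound requires neither convexity nor symmetry.*

**Proposition 4** (The penalty under an amplitude bound). *Suppose the components' sup norms sum to at most $B$, and let $M=M_1+M_2$. For $\mathcal Q=\mathcal P$, inequality (3) also holds with $\Phi(m)$ replaced by*

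$$\frac1m\Big(B\sqrt{\log(eM)}+K_1+K_2\sqrt{\log(em)}\Big)^2.$$

*The factor $\sqrt{\log(em)}$ cannot be removed, and (1) fails without it.*

**Comparison with (1).** Both measures lie in $[0,1/2]$, so (3) implies

$$\mathcal Q\le2\widehat{\mathcal Q}+2r,\qquad|\mathcal Q-\widehat{\mathcal Q}|\le\min\big\{\sqrt{2r},\ 2\sqrt{\mathcal Q\,r}+r\big\}.$$

All counts are at least $np_{\min}/2$ except with probability $2Ge^{-np_{\min}/8}$. On that event, Proposition 4 recovers the corrected form of (1). Its proof uses standard contraction arguments.

Proposition 1 goes beyond contraction even for the penalty. In a main-effects model, it replaces $B\sqrt{\log M}+K_1$ in (1) by $K_1^{1/2}M_1^{1/4}$. With $M_1$ components of unit slope, the coefficient falls from at least $M_1$ to $M_1^{3/4}$.

**Guarantees for decisions.** The quantity $\widehat{\mathcal D}$ is computed by sorting the training scores. Because (3) is uniform, $2\widehat{\mathcal D}+2r$ bounds the population dispersion of the fitted model however it was trained or pruned.

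## 5 CONCLUSION

Training data can certify the threshold-averaged fairness of an additive model's decisions at rate $1/m$, provided its interactions are absent or of fixed size. Unrestricted Lipschitz interactions make the rate $1/\sqrt m$ unavoidable.

Two questions remain. Our lower bounds concern two groups with equal cell sizes, so they do not settle the dependence on a growing number of groups. We have also not determined whether the iterated logarithm in Proposition 3 can be reduced.

# APPENDIX

## A OMITTED PROOFS

For $v\in\mathbb R^m$, write $\|v\|$ for the Euclidean norm and $|v|_p=(m^{-1}\sum_\ell|v_\ell|^p)^{1/p}$. Scalar functions act on vectors coordinatewise. The vector $\varepsilon$ has independent uniform signs. We assume the usual separability conditions that make suprema measurable; the class (2) satisfies them. Besides textbook inequalities, we use two published results.

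**Theorem 1** (Ajtai et al., 1984, in dual form). *If $X_1,\dots,X_{2d}$ are independent and uniform on $[0,1]^2$, then*

$$\mathbb E\sup_{\mathrm{Lip}(f)\le1}\sum_{\ell\le d}\big(f(X_\ell)-f(X_{d+\ell})\big)\ge c\sqrt{d\log(ed)}.$$

**Theorem 2** (Special case of Rudelson & Vershynin, 2006, Theorem 4.4). *Let $T\subset\mathbb R^N$ have $\ell_\infty$-diameter at most $2\gamma$, and let $\mathrm{fat}_{c\gamma}(T)\le v$ with $v\ge1$. Then $T$ can be partitioned into at most $\exp(Cv\log^2(e+N/v))$ sets of $\ell_\infty$-diameter at most $\gamma$.*

### A.1 A CHAINING BOUND FOR RATE CURVES

For $t\in[0,1]^m$, let

$$S_t(u)=\sum_\ell\varepsilon_\ell\mathbf 1\{t_\ell\ge u\},\qquad Q(t)=\int_0^1S_t(u)^2\,du.$$

For integers $0\le j\le\log_2m$, put $m_j=2^{-j}m$ and

$$\|v\|_{(j)}=m_j^{-1/2}\max_{|E|\le m_j}\|v\mathbf 1_E\|.$$

This norm is monotone in the $|v_\ell|$. Hölder's inequality gives

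$$\|v\|_{(j)}\le2^{j/p}|v|_p\qquad(2\le p\le\infty).\tag{4}$$

A *code* is a function $\mathsf L:\mathbb R^m\to[0,\infty]$ with $\sum_ze^{-\mathsf L(z)}\le1$. Fix a code $\mathsf L_{j,k}$ for each $j$ and each integer $k\ge0$. Define

$$H_{j,k}(t)=\min\{\mathsf L_{j,k}(z):\|t-z\|_{(j)}\le2^{-k}\},\qquad c_{j,k}(t)=2^{-k}\min\{m,H_{j,k}(t)\},$$

$$\Gamma(t)=\sum_j2^{-j}\sup_{|J|\le2^j}\ \sum_{k\in J}c_{j,k}(t).$$

At level $j$, only the $2^j$ most expensive scales are charged. This is what avoids a logarithmic loss for main effects.

**Theorem 3.** *There is a random variable $\zeta\ge0$ with $\Pr(\zeta>x)\le e^{-x}$ such that*

$$Q(t)\le Cm\,(1+\zeta+\Gamma(t))\qquad\text{for all }t\in[0,1]^m.$$

*Proof.* **Step 1: expansion along quantiles.** Fix $t$, and let $[0,1]$ be the interval of level 0. If an interval $I=[u_0,u_2]$ has coordinates of $t$ in its interior, split it at a median $u_1$ of those coordinates into two intervals of the next level.

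There are at most $2^j$ intervals of level $j$, each with at most $m_j$ coordinates in its interior. Hence splitting occurs only when $2^j\le m$. The function $S_t$ is constant inside each terminal interval.

Let $\phi_I$ be the piecewise linear tent that equals 1 at $u_1$ and vanishes outside $(u_0,u_2)$. The mean of $S_t$ on $[u_0,u_1]$ minus its mean on $[u_1,u_2]$ equals $\langle\varepsilon,\phi_I(t)\rangle$. Orthogonality of the successive refinements gives

$$Q(t)=\langle\varepsilon,t\rangle^2+\sum_{I\text{ split}}\frac{(u_1-u_0)(u_2-u_1)}{u_2-u_0}\,\langle\varepsilon,\phi_I(t)\rangle^2.$$

Say that $I$ has *type* $k\ge1$ if its shorter piece has length in $[2^{-k},2^{1-k})$. Its weight above is then at most $2^{1-k}$. Treat $\langle\varepsilon,t\rangle$ as coming from one more tent, with knots $0,1,2$, level 0 and type 0.

At most $\nu=\min\{2^j,2^k\}$ tents have level $j$ and type $k$. Let $F_{j,k}$ be the $\nu\times m$ matrix whose rows are their vectors $\phi_I(t)$, ordered from left to right and padded with zero rows. Let $J_j$ be the set of types occurring at level $j$. Then

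$$Q(t)\le2\sum_j\sum_{k\in J_j}2^{-k}\|F_{j,k}\varepsilon\|^2,\qquad|J_j|\le2^{j+1}.\tag{5}$$

**Step 2: one increment.** Let $W$ be a fixed $\nu\times m$ matrix with at most two nonzero entries per column, and let $|W|_*$ be its largest Euclidean row norm. Cauchy–Schwarz on the support of each row gives $\|W\|_{\rm op}\le\sqrt2\,|W|_*$. Therefore

$$\|W\varepsilon\|\le\sqrt{2m}\,|W|_*,\qquad\Pr\big(\|W\varepsilon\|>C|W|_*\sqrt{\nu+x}\big)\le e^{-x}.\tag{6}$$

The second bound follows from Hoeffding's inequality over a $1/2$-net of the unit sphere in $\mathbb R^\nu$.

**Step 3: sparse approximations.** Fix $j,k$ and write $F=F_{j,k}$. Let $i^*$ be the first $i\ge1$ with $H_{j,k+i}(t)\ge m$, or $\infty$ if there is none. For $1\le i<i^*$, let $z_i$ attain $H_{j,k+i}(t)$.

Round the knots of the tents down to the grid $2^{-k-i}\mathbb Z$. The rounded tents $\phi'_I$ still have disjoint open supports and pieces of length at least $2^{-k}$, so they are $2^k$-Lipschitz. Comparing values at the knots shows that $\|\phi_I-\phi'_I\|_\infty\le2^{-i}$. Thus $f=\phi_I(t)$ and $f'=\phi_I'(z_i)$ satisfy

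$$\|f-f'\|_{(j)}\le2^{1-i}.$$

Let $E$ be the support of $f$. Let $E'$ index the $\lfloor m_j\rfloor$ largest entries of $f'$, with ties broken by index. Since $|E|\le|E'|$,

$$\|f'\mathbf 1_{E\setminus E'}\|\le\|f'\mathbf 1_{E'\setminus E}\|=\|(f'-f)\mathbf 1_{E'\setminus E}\|.$$

Also, $f-f'\mathbf 1_{E'}=(f-f')\mathbf 1_{E\cup E'}+f'\mathbf 1_{E\setminus E'}$. Hence the matrix $F^i$ with rows $f'\mathbf 1_{E'}$ satisfies

$$|F-F^i|_*\le6\cdot2^{-i}\sqrt{m_j}.\tag{7}$$

The same bound holds for $F^0=0$. Each of $F$ and $F^i$ has at most one nonzero entry per column.

**Step 4: union bound.** The link $F^i-F^{i-1}$ is determined by $(j,k,i)$, the codewords $z_{i-1},z_i$, and the list of knots rounded at stage $i$. There are at most $\exp(C\nu(k+i))$ such lists.

Apply (6) to every possible link, replacing $x$ by

$$x+C'\nu(k+i)+j+\mathsf L_{j,k+i-1}(z_{i-1})+\mathsf L_{j,k+i}(z_i),$$

where the term involving $z_0$ is omitted. For large $C'$, the failure probabilities sum to at most $e^{-x}$. Define $\zeta$ as the least $x\ge0$ for which all these inequalities hold. It does not depend on $t$.

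**Step 5: summation.** Sum the links with $i<i^*$, using (7). If $i^*<\infty$, bound the remainder $F-F^{i^*-1}$ by the first part of (6). Otherwise $F^i\to F$. In both cases,

$$\|F\varepsilon\|\le C\sqrt{m_j}\sum_{i\ge1}2^{-i}\sqrt{\nu(k+i)+j+\zeta+\min\{m,H_{j,k+i}(t)\}}.$$

Since $(\sum_i2^{-i}\sqrt{x_i})^2\le C\sum_i2^{-3i/2}x_i$,

$$2^{-k}\|F\varepsilon\|^2\le Cm_j\Big[2^{-k}\big(\nu(k+1)+j+\zeta\big)+\sum_{i\ge1}2^{-i/2}c_{j,k+i}(t)\Big].$$

Insert this into (5). Because $\sum_k2^{-k}\nu(k+1)\le C(j+1)^2$, the first term contributes at most $Cm(1+\zeta)$. Each shifted set $J_j+i$ has at most $2^{j+1}$ elements, so the second contributes at most $Cm\Gamma(t)$. □

### A.2 PROOF OF PROPOSITION 1

Fix sample points $x_1,\dots,x_m$. By moving constants into the intercept, assume $f_i(0)=0$ and $f_{ij}(\frac12,\frac12)=0$. Let $\mathcal U_1\subset\mathbb R^m$ consist of the evaluations of sums of main effects of total slope at most 1. Define $\mathcal U_2$ likewise for interactions. Both sets lie in $[-1,1]^m$.

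**Lemma 1.** *Let $\eta_k=\eta_02^{-k}$ with $\eta_0>0$. There are codes $\mathsf L_k$ such that each $u\in\mathcal U_1$ admits vectors $z_k$ and numbers $b_k\ge0$ with*

$$|u-z_k|_8\le\eta_k,\qquad\mathsf L_k(z_k)\le2+\frac{b_k\sqrt{M_1}}{\eta_k},\qquad\sum_kb_k^4\le C.$$

*Proof.* It suffices to reach accuracy $C\eta_k$.

(i) *Expansion.* Expand each $f_i$ in the Faber–Schauder system. Level $a=0$ is the function $x$. Level $a\ge1$ consists of the unit-height tents on dyadic intervals of length $2^{1-a}$.

Each level-$a$ coefficient of $f_i$ has absolute value at most $2^{-a}\mathrm{Lip}(f_i)$. Thus, at any point, at most $M_1$ basis functions of level $a$ are nonzero, and their coefficients have absolute sum at most $2^{-a}$.

Let $A_a$ be the absolute sum of all level-$a$ coefficients. The coefficient on an interval $I$ is $|I|^{1/2}/2$ times the corresponding orthonormal Haar coefficient of $f_i'$. Cauchy–Schwarz within each level, Parseval's identity, and Minkowski's inequality over $i$ give

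$$\sum_aA_a^2\le1.\tag{8}$$

(ii) *Rounding.* Fix $\eta$ and put

$$d=a+\log_2(\eta\sqrt{M_1}),\qquad\Delta_a=\eta M_1^{-1/2}2^{d/16}.$$

Round the level-$a$ coefficients independently and without bias to adjacent multiples of $\Delta_a$. The resulting vector $Z_a$ of integer multipliers satisfies $\mathbb E\|Z_a\|_1=A_a/\Delta_a$.

At a fixed point, the error is a sum of independent centered terms bounded by $\Delta_a$. Its variance $v^2$ satisfies

$$v^2\le\min\{M_1\Delta_a^2,\ 2^{-a}\Delta_a\}=\eta^2\min\{2^{d/8},2^{-15d/16}\}.$$

Rosenthal's inequality bounds its $L^8$ norm by $C(v+\Delta_a^{3/4}v^{1/4})\le C\eta2^{-|d|/16}$. By Markov's inequality, some outcome has both $|\cdot|_8$-error at most $C\eta2^{-|d|/16}$ and $\|Z_a\|_1\le3A_a/\Delta_a$. Choose such an outcome at each level. The errors sum to at most $C\eta$, and $Z_a=0$ for all large $a$.

(iii) *Coding.* Pad $Z_a$ to length $N_a=M_12^a=2^d\sqrt{M_1}/\eta$. For an integer $R\ge1$ and $\vartheta\in[1/32,1/2]$, the number of $Z\in\mathbb Z^N$ with $\|Z\|_1\le R$ is at most

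$$2^{\min\{R,N\}}\binom{N+R}{R}\le\exp(CR^{1-\vartheta}N^\vartheta).$$

Hence $\sum_{Z\ne0}\exp(-C'\|Z\|_1^{1-\vartheta}N^\vartheta)\le1/N$ for large $C'$.

Take $\vartheta_a=1/2$ if $d\le0$, and $\vartheta_a=1/32$ otherwise. Since $\prod_a(1+1/N_a)\le e^2$, the lengths

$$2+C'\sum_a\|Z_a\|_1^{1-\vartheta_a}N_a^{\vartheta_a}$$

define a code that does not depend on $u$. Using $A_a\le1$, the length of our chosen vector is at most

$$2+\frac{C\sqrt{M_1}}{\eta}\sum_aA_a^{1/2}\,2^{-|a+\log_2(\eta\sqrt{M_1})|/40}.$$

For $\eta=\eta_k$, the sum is the convolution of $(A_a^{1/2})$ with a kernel of bounded $\ell_1$ norm, evaluated at $k$. Young's inequality and (8) bound its $\ell_4$ norm. □

For $f$ on $[0,1]^2$, extend $f$ to be even and 2-periodic in each variable. Set $T_\eta f(x)=\mathbb Ef(x+\eta\mathcal N)$, where $\mathcal N$ is standard Gaussian. Let $\mathcal F_\rho$ consist of the 2-Lipschitz functions on $[0,1]^2$ bounded by $\rho$.

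**Lemma 2.** *Let $0<\eta\le\rho\le1$. Every $f\in\mathcal F_\rho$ satisfies $\|f-T_\eta f\|_\infty\le3\eta$. For points $y_1,\dots,y_m\in[0,1]^2$ and independent centered $\xi_\ell$ of variance one,*

$$\mathbb E\sup_{f\in\mathcal F_\rho}\Big|\sum_\ell\xi_\ell T_\eta f(y_\ell)\Big|\le C\sqrt{m\log(e\rho/\eta)}.$$

*Proof.* The first claim follows from $\mathbb E\|\mathcal N\|\le\sqrt2$. Parseval's identity gives $\sum_{\omega\in\mathbb Z^2}(\pi^2\|\omega\|^2+\rho^{-2})|\hat f_\omega|^2\le5$. Also, $\mathbb E|\sum_\ell\xi_\ell e^{\mathrm i\pi\omega\cdot y_\ell}|^2=m$. By Cauchy–Schwarz, the square of the expectation is at most

$$5m\sum_\omega\frac{e^{-\pi^2\eta^2\|\omega\|^2}}{\pi^2\|\omega\|^2+\rho^{-2}}.$$

Split the sum at $\|\omega\|=1/\rho$ and $\|\omega\|=1/\eta$ to obtain the bound. □

**Lemma 3.** *Let $\mathcal E(\eta)$ be the logarithm of the $\eta$-covering number of $\mathcal U_2$ in $|\cdot|_2$. It vanishes for $\eta\ge1$, and*

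$$\mathcal E(\eta)\le C\eta^{-2}\log(eM_2).$$

*Under the pseudo-dimension condition, also $\mathcal E(\eta)\le CM_2V\log(e/\eta)$ for $\eta<1$.*

*Proof.* Write a member of $\mathcal U_2$ as $\sum_{p\in\mathcal I}\alpha_pf_p$. Here $\|\alpha\|_1\le1$, and each $f_p$ is 1-Lipschitz and vanishes at the center. Let $\eta<1$ and $\rho=\min\{1,\eta\sqrt{M_2}\}$.

The class of such $f_p$ has an internal sup-norm $\rho$-net of size $\exp(C\rho^{-2})$ (Kolmogorov & Tikhomirov, 1959). If $\rho=1$, use the net $\{0\}$. There are thus at most $\exp(C\eta^{-2})$ choices of net points $(g_p)_{p\in\mathcal I}$, and $f_p-g_p\in\mathcal F_\rho$.

For a fixed choice, the corresponding vectors lie within $3\eta$ of the set

$$U=\Big\{\sum_p\alpha_p(g_p+T_\eta r_p):\ \|\alpha\|_1\le1,\ r_p\in\mathcal F_\rho\Big\}.$$

For a standard Gaussian vector $\xi$, Lemma 2 and Gaussian concentration give

$$\mathbb E\sup_{u\in U}\langle\xi,u\rangle\le\mathbb E\max_p\sup_{r\in\mathcal F_\rho}|\langle\xi,g_p+T_\eta r\rangle|\le C\sqrt{m\log(eM_2)}.$$

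We used that these functions are bounded by 2 and that $\rho/\eta\le\sqrt{M_2}$. Sudakov's inequality now bounds the log covering number of $U$ at radius $\eta$ by $C\eta^{-2}\log(eM_2)$. Rescaling $\eta$ proves the first bound.

For the second, cover $\alpha$ in $\ell_1$ and cover each $f_p$ separately. A class bounded by 1 with pseudo-dimension $V$ has empirical $L^2$ entropy at most $CV\log(e/\eta)$ (Haussler, 1992). □

*Proof of Proposition 1.* **Step 1: bounding $\Gamma$.** A vector of predictions has the form $t=\sigma(\beta_0+K_1u+K_2v)$ with $u\in\mathcal U_1$ and $v\in\mathcal U_2$. For each $(j,k)$, code the three parts separately and add their lengths. A part with zero slope budget is omitted.

- *Intercept.* Clip $\beta_0$ at $\pm(K_1+K_2+k+2)$ and round it to $2^{-k}\mathbb Z$. This changes each coordinate of $t$ by at most $2^{-k-1}$. The code length is at most $C(1+k+K_1+K_2)$.
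- *Main effects.* Apply Lemma 1 with $\eta_k=2^{-k-j/8}/K_1$.
- *Interactions.* Use a uniform code on the cover in Lemma 3 at radius $\eta'_k=2^{-k-j/2}/K_2$.

By (4) and $\mathrm{Lip}(\sigma)=1/4$, the total error in $\|\cdot\|_{(j)}$ is at most $2^{-k}$. If $|J|\le2^j$, Hölder's inequality gives $\sum_{k\in J}b_k\le C2^{3j/4}$. Consequently,

$$\sum_{k\in J}c_{j,k}(t)\le C(1+K_1+K_2)+C2^{7j/8}K_1\sqrt{M_1}+2^{j/2}K_2\sum_k\eta'_k\min\{m,\mathcal E(\eta'_k)\}.$$

Split the last sum at $(\eta'_k)^2=\log(eM_2)/m$. The two geometric series total at most $C\sqrt{m\log(eM_2)}$. Under the pseudo-dimension condition, splitting at $(\eta'_k)^2=1/(M_2V)$ gives $C\sqrt{M_2V}\log(eM_2V)$ instead.

Multiply by $2^{-j}$ and sum over $j$. For either version of $\Phi$,

$$\Gamma(t)\le C(1+m\Phi(m)).$$

**Step 2: one cell.** Let $Z_{g,y}=\sup_\theta\|\widehat R_{g,y}-R_{g,y}\|_{L^2(w)}$ and $m=n_{g,y}$. Substitute $u=\sigma(\tau)$, symmetrize, and apply Theorem 3 conditionally on the sample:

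$$\mathbb EZ_{g,y}\le\frac2m\,\mathbb E\sup_\theta\sqrt{Q\big((h_\theta(X_\ell))_\ell\big)}\le C\sqrt{\Phi(m)+1/m}.$$

**Step 3: all cells.** Replacing one observation changes $Z_{g,y}$ by at most $1/n_{g,y}$. By McDiarmid's inequality, $\chi_{g,y}=n_{g,y}(Z_{g,y}-\mathbb EZ_{g,y})_+^2$ satisfies $\Pr(\chi_{g,y}>x)\le e^{-2x}$. Hence $\mathbb Ee^{\chi_{g,y}}\le2$. By convexity, the same holds for any weighted average of these variables. With probability at least $1-\delta$, therefore,

$$\sum_{g,y}\frac{\chi_{g,y}}{n_{g,y}}\le\log(2/\delta)\sum_{g,y}\frac1{n_{g,y}}.$$

Both $\sqrt{\mathcal P}$ and $\sqrt{\mathcal D}$ are seminorms of the family $(R_{g,y})$. Both are bounded by $(G^{-1}\sum_{g,y}\|R_{g,y}\|_{L^2(w)}^2)^{1/2}$. The triangle inequality gives

$$\Big(\sqrt{\mathcal Q}-\sqrt{\widehat{\mathcal Q}}\Big)^2\le\frac1G\sum_{g,y}Z_{g,y}^2\le\frac2G\sum_{g,y}\Big[(\mathbb EZ_{g,y})^2+\frac{\chi_{g,y}}{n_{g,y}}\Big],$$

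which proves (3). □

### A.3 PROOF OF PROPOSITION 2

**Lemma 4.** *Suppose a convex symmetric class shatters $d$ points at margin $\gamma\le1$, where $2\le d\le m$. Then $r^*_{\mathcal D}(m)\ge c\gamma d/m$ and $r^*_{\mathcal P}(m)\ge c\gamma^2d/m$.*

*Proof.* If $s_\xi$ realizes the sign pattern $\xi$, then $(s_\xi-s_{-\xi})/2$ realizes it around level zero. The convex hull of these vectors has support function at least $\gamma\|\cdot\|_1$, so it contains $[-\gamma,\gamma]^d$.

Form $d'=\lfloor d/2\rfloor$ pairs $x_i^\pm$ from the points. Give three cells the uniform law on these $2d'$ points. In the fourth cell, give $x_i^\pm$ mass $(1\pm\kappa\xi_i)/(2d')$, where $\xi\in\{0,\pm1\}^{d'}$ and $\kappa^2=c_0d'/m$ for a small constant $c_0$.

For $v\in\{0,\pm1\}^{d'}$, choose a score with $s_v(x_i^\pm)=\pm\gamma v_i$. The gap between the two affected rate curves is $\kappa\langle\xi,v\rangle/(2d')$ on $(-\gamma,\gamma]$ and zero elsewhere. With $\lambda=\sigma(\gamma)-\sigma(-\gamma)\asymp\gamma$,

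$$\mathcal D_\xi(s_v)=\frac\lambda4\Big(\frac{\kappa\langle\xi,v\rangle}{2d'}\Big)^2,\qquad\mathcal P_\xi(s_v)=\lambda\,\mathcal D_\xi(s_v).$$

The Kullback–Leibler divergence between any two of the sample laws is at most $Cm\kappa^2=Cc_0d'$.

Suppose first that $d'$ exceeds a large constant. Random selection and Hoeffding's inequality give a set $\Xi\subset\{\pm1\}^{d'}$ with $|\Xi|\ge\max\{16,e^{cd'}\}$ and $|\langle\xi,\xi'\rangle|\le d'/2$ for distinct members.

For such a pair, set $v_i=\xi_i$ on $\lceil d'/4\rceil$ coordinates where they agree and on equally many where they disagree. Set $v_i=0$ elsewhere. Then $\mathcal D_{\xi'}(s_v)=0$ and $\mathcal D_\xi(s_v)\ge\lambda\kappa^2/64$.

At any finer resolution, an accepted set is correct for at most one $\xi\in\Xi$. An audit would therefore identify $\xi$ with probability at least $3/4$. This contradicts Fano's inequality when $c_0$ is small.

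For bounded $d'$, compare $\xi=0$ with $\xi=v=(1,\dots,1)$ and use Pinsker's inequality. Both arguments apply to $\mathcal P$ with the extra factor $\lambda$. □

**Lemma 5.** *Let $q\in\{1,2\}$ and $N\ge1$. There are points $y_\ell^p\in[0,1]^q$, for $\ell\le d_0$ and $p\le N$, with the following property. Every $\xi\in\{\pm1\}^{d_0}$ admits 1-Lipschitz functions $f_p$, bounded by 2, such that*

$$\xi_\ell\cdot\frac1N\sum_pf_p(y_\ell^p)\ge\gamma_0\qquad\text{for all }\ell.$$

*For $q=1$, one may take $d_0=\max\{1,\lfloor N/100\rfloor\}$ and $\gamma_0=c/\sqrt{d_0}$. For $q=2$, one may take $d_0=\max\{1,\lfloor c\sqrt N\rfloor\}$ and $\gamma_0=c\sqrt{\log(ed_0)/d_0}$.*

*Proof.* Constant functions suffice when $d_0=1$, so assume $d_0\ge2$.

(i) *Main effects.* Let $H_1,\dots,H_N$ be independent uniform sign vectors in $\mathbb R^{d_0}$. For unit $a$, Khintchine's inequality gives $\mathbb E|\langle H_p,a\rangle|\ge1/\sqrt2$. Symmetrization and contraction give

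$$\mathbb E\sup_{\|a\|=1}\Big(\mathbb E|\langle H_1,a\rangle|-\frac1N\sum_p|\langle H_p,a\rangle|\Big)\le2\sqrt{d_0/N}\le\frac15.$$

For some realization, the set $\{N^{-1}\sum_pc_pH_p:|c_p|\le1\}$ thus has support function at least $\|a\|/2$. It contains every $\xi/(2\sqrt{d_0})$. Take $y_\ell^p=(1+H_{p\ell})/2$ and $f_p(y)=c_p(y-\frac12)$.

(ii) *Interactions.* Draw $2d_0$ independent uniform points $X_\ell$ in the square. For a balanced sign vector $\xi$, choose a 1-Lipschitz maximizer $f$ of $\sum_\ell\xi_\ell f(X_\ell)$, measurably as a function of the two unordered point sets. Normalize it by $\sum_\ell f(X_\ell)=0$, so that $|f|\le\sqrt2$.

Exchangeability within each sign class and Theorem 1 give $\mathbb Ef(X_\ell)=2\gamma_1\xi_\ell$, where $\gamma_1\ge c\sqrt{\log(ed_0)/d_0}$.

Now take $N$ independent configurations and average their maximizers. By Hoeffding's inequality, the margin $\gamma_1$ fails for some $(\xi,\ell)$ with probability at most $2d_04^{d_0}e^{-N\gamma_1^2/4}$. This is below one when $N\ge Cd_0^2$. Finally, every sign pattern on the first $d_0$ points extends to a balanced one. □

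*Proof of Proposition 2.* For the upper bounds, take $r$ from (3) with $\delta=1/4$, and accept the models with $\widehat{\mathcal Q}\le r$. This audit has resolution $4r$. Accepting everything has resolution $1/2$.

For the lower bounds, apply Lemma 5 either to the $N=M_1$ features ($q=1$) or to $N\ge\sqrt{M_2}/2$ disjoint pairs ($q=2$). Give the $\ell$-th point the value $y_\ell^p$ in feature block $p$.

For an integer $k\ge1$, choose $k^q$ subcubes of $[0,1]^q$ with side $1/(2k)$ and mutual distances at least $1/(2k)$. Place a scaled copy of the configuration in each, and scale the function values by $1/(2k)$ as well. Sign patterns can be chosen separately on the copies.

The resulting functions are 1-Lipschitz within each subcube and bounded by $1/k$. They are therefore 4-Lipschitz on the union, and they extend to $[0,1]^q$ with the same constant. Multiplying each by $K_q/(4N)$ gives a score in (2). Thus (2) shatters $d_0k^q$ points at margin $K_q\gamma_0/(8k)$.

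Choose $k=\lfloor(m/d_0)^{1/q}\rfloor$. The number of points lies in $[m/4,m]$, and the margin is at least

$$cK_1\sqrt{M_1}/m\quad(q=1),\qquad cK_2\sqrt{\log(eM_2)/m}\quad(q=2).$$

Cap the margin at 1 and apply Lemma 4. This gives $r^*_{\mathcal D}(m)\ge c\min\{1,\Phi(m)\}$.

If $K_1\ge\sqrt{M_1}$, take instead $q=1$ and $k=\min\{\lfloor m/d_0\rfloor,\lceil2K_1/\sqrt{M_1}\rceil\}\ge2$. The margin is at least $c$, and the number of points is of order $\min\{m,K_1\sqrt{M_1}\}$. Lemma 4 gives the claim for $\mathcal P$. □

### A.4 PROOF OF PROPOSITION 3

*Proof.* The lower bound follows from Lemma 4, since $\mathsf F_m\ge2$ allows us to take $d\ge2$.

For the upper bound, let $T\subset[0,1]^m$ be the set of prediction vectors on a sample. The map $\sigma$ is increasing and 1-Lipschitz, so $\mathrm{fat}_\gamma(T)\le\mathsf F_m/\gamma$ for every $\gamma>0$.

**Step 1.** Fix $k\ge0$ and put $v=2^k\mathsf F_m$. Apply Theorem 2 successively at $\gamma=2^{-1},\dots,2^{-k}$ and sum the logarithms of the partition sizes. Any projection of $T$ onto at most $N$ coordinates splits into at most $\exp(Cv\log^2(e+N/v))$ sets of diameter at most $2^{-k}$.

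**Step 2.** Let $0<\alpha\le1$. Suppose any two members of a finite set $T'\subset T$ differ by more than $2^{-k}$ on more than $\alpha m$ coordinates. With positive probability, $N=\lceil2\log|T'|/\alpha\rceil$ random coordinates separate all pairs. By Step 1, $x=v^{-1}\log|T'|$ satisfies

$$x\le C\log^2(e+1+2x/\alpha),$$

and hence $x\le C\log^2(e/\alpha)$. A maximal such set $T_{k,\alpha}$ therefore has log size at most $C2^k\mathsf F_m\log^2(e/\alpha)$. It approximates every $t\in T$ within $2^{-k}$ outside at most $\alpha m$ coordinates.

**Step 3.** Fix $j$. Partition $T$ according to the assigned approximants in $T_{k-i,\alpha_i}$, where $\alpha_i=2^{-j}8^{-i}$ and $0\le i\le k$. Two vectors in the same part differ by more than $2^{1-k+i}$ on at most $2\alpha_im$ coordinates. Hence

$$\|t-t'\|_{(j)}^2\le4^{1-k}+2^j\sum_i2\alpha_i4^{2-k+i}\le C4^{-k}.$$

The logarithm of the number of parts is at most

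$$C\mathsf F_m\sum_i2^{k-i}(j+i+1)^2\le C\mathsf F_m2^k(j+1)^2.$$

After shifting $k$ by a constant, uniform codes on representatives give $c_{j,k}(t)\le C\mathsf F_m(j+1)^2$ on $T$.

**Step 4.** We always have $\sum_{k>\log_2m}c_{j,k}\le2$. Therefore

$$\Gamma(t)\le C\mathsf F_m\sum_j(j+1)^2\min\{1,2^{-j}\log m\}\le C\mathsf F_m(\log\log m)^3.$$

Steps 2 and 3 of the proof of Proposition 1 now give (3) with $r=C\mathsf F_m(\log\log m)^3/m$ at $\delta=1/4$. Accept the models with $\widehat{\mathcal D}\le r$. □

### A.5 PROOF OF PROPOSITION 4

*Proof.* **Step 1: scores without an intercept.** For a component $p$, let $\mathcal F_p$ be its class of functions with sup norm at most $B$ and Lipschitz constant at most $K_q$. Here $q=1$ for a main effect and $q=2$ for an interaction.

The numbers $\|f_p\|_\infty/B+\mathrm{Lip}(f_p)/K_q$ sum to at most 3, with $0/0=0$. Hence every intercept-free score lies in three times the convex hull of $\bigcup_p\mathcal F_p$.

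Let $W_p=\sup_{f\in\mathcal F_p}|\sum_\ell\varepsilon_\ell f(x_\ell)|$. For a main effect, the identity $f(x)=f(0)+\int_0^1f'(u)\mathbf 1\{u<x\}\,du$ gives

$$\mathbb EW_p\le(B+K_1)\sqrt m.$$

For an interaction, subtract the value at the center and apply Lemma 2 with $\rho=1$ and $\eta=m^{-1/2}$:

$$\mathbb EW_p\le B\sqrt m+CK_2\sqrt{m\log(em)}.$$

By McDiarmid's inequality, taking the maximum over $p$ adds at most $CB\sqrt{m\log(eM)}$. The Rademacher complexity is thus at most $C\mathcal K/\sqrt m$, where

$$\mathcal K=1+B\sqrt{\log(eM)}+K_1+K_2\sqrt{\log(em)}.$$

**Step 2: the intercept.** Divide the intercepts into $[-B,B]$ and the intervals $\pm[B+i,B+i+1]$ for $i\ge0$. On the latter, $\sigma$ is $e^{-i}$-Lipschitz over the range of the scores. Apply symmetrization and contraction on each piece and sum:

$$\mathbb E\sup_\theta|\widehat\mu_{g,y}-\mu_{g,y}|\le C\mathcal K/\sqrt m.$$

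Step 3 of the proof of Proposition 1, with this supremum in place of $Z_{g,y}$, proves the bound.

**Step 3: the logarithm is necessary.** Take two groups and one interaction. Let one cell be uniform on $[0,\frac12]^2$, and put the other cells at the corner $(1,1)$.

For a 1-Lipschitz $f$ with $f(0,0)=0$, set $h=\frac12+f/8$ on the small square and $h=\frac14$ at the corner. The score $\sigma^{-1}(h)$ extends to the unit square with sup norm and Lipschitz constant bounded by absolute constants.

Let $P$ and $\widehat P$ be the true and empirical laws of the uniform cell. Then $\mathcal P=(Ph-\frac14)^2/4$. Since $h\ge3/8$ on the small square,

$$|\widehat{\mathcal P}-\mathcal P|\ge|\widehat Pf-Pf|/128.$$

By Theorem 1 and the triangle inequality, the supremum of the right side over $f$ has mean at least $c\sqrt{\log(em)/m}$. By McDiarmid's inequality, its fluctuations are $O(m^{-1/2})$. It is therefore at least a constant multiple of $\sqrt{\log(em)/m}$ with probability tending to one, which rules out (1) as originally stated. □
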